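\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,parskip,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A cube-root law for the lasso and for short paths in networks:\\ ADMM with penalty halving and one factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Alternating Direction Method of Multipliers (ADMM) solves a lasso with $m$ variables by applying one factored matrix many times. With a constant penalty it can need order $\sqrt m$ solves, even for shortest paths. We show that halving the penalties of a few variables lowers this to $\tO(m^{1/3}\varepsilon^{-2/3})$ solves, all with the same matrix, for relative error $\varepsilon\ge 1/m$. The bound holds in exact arithmetic for every design and every regularization parameter $\lambda\geq0$, given the optimal value within a factor of two. No such estimate is needed when $\lambda=0$. For designs with a fast transform and fixed $\varepsilon$, the running time is $\tO(m^{4/3})$. For $(1+\varepsilon)$-short paths, $m$ can be replaced by a given bound on the number of edges scanned by a slightly prolonged bi-directional Dijkstra search. Two lower bounds match the count up to logarithms. One holds at $\lambda=0$ for every deterministic algorithm that accesses the problem only through the solver. The other holds on networks, at small $\lambda$, for methods that update all edges by a common rule and alter few penalties, even when they are warm-started after the deletion of one edge.
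\end{abstract}

\section{Introduction}
Shortest paths are usually computed by Dijkstra's algorithm~\cite{dijkstra}, but they also minimize an $\ell_1$ norm under linear constraints. Dong, Taghvaei and Georgiou~\cite{dtg20,dtg25} developed this into a formulation of the problem as a {\em lasso}~\cite{tibshirani}; see also \cite[Appendix A]{cmmp}. They proved that the LARS algorithm then grows two shortest-path trees, as the bi-directional Dijkstra algorithm does. For large graphs they recommend ADMM~\cite{boyd}, since one matrix inversion serves all iterations and an old solution can be reused after the topology changes. Their experiments converge in a few dozen iterations. Their analysis leaves open how the number of iterations grows with the graph, and how much a warm start can save.

The first question concerns every lasso. With $m$ variables, the standard analysis of ADMM~\cite{heyuan} gives relative error $\varepsilon$ after $O(\sqrt m/\varepsilon)$ iterations at the best constant penalty, whatever the conditioning of the design. The factor $\sqrt m$ cannot be removed, even on unweighted graphs (Proposition~\ref{prop:constant}).

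Our main contribution is a rule that replaces the square root by a cube root and keeps the single factorization. Each variable has its own penalty. When a step makes some variable too large, we discard the step and halve the penalty of that variable. For any $\eta\ge10$, the relative error after $T$ accepted steps is $O(\eta\log m/T)$, and there are at most $50m/\eta^2$ halvings {\em in the entire run} (Theorem~\ref{thm:main}). Each halving is a rank-one change. Given a factor-two estimate of the optimal value, it follows that
\begin{equation}\label{eq:count}
O\Big(m^{1/3}\big(\varepsilon^{-1}\log m\big)^{2/3}+\varepsilon^{-1}\log m\Big)
\end{equation}
solves with one matrix suffice for any lasso. For deconvolution and subsampled fast transforms, the condition-free running time at fixed $\varepsilon$ drops from $\tO(m^{3/2})$ to $\tO(m^{4/3})$ (Corollary~\ref{cor:complexity}).

A second contribution is an ADMM counterpart of the link between LARS and Dijkstra. To find a $(1+\varepsilon)$-short path, $m$ in \eqref{eq:count} may be replaced by any given bound on the number of edges that bi-directional Dijkstra scans until its two radii add up to $1+\varepsilon$ times the distance (Theorem~\ref{thm:dijkstra}).

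Lastly, we show that \eqref{eq:count} is optimal up to logarithms in two models. On networks, for small $\lambda$, it cannot be improved by penalty schedules, momentum, averaging or any other edgewise rule that alters comparably few penalties. A warm start after one edge deletion does not help in the worst case (Theorem~\ref{thm:network}). For general designs and $\lambda=0$, it cannot be improved by any deterministic algorithm that uses the solver as a black box (Theorem~\ref{thm:oracle}).

The exponent $1/3$ has appeared before. Christiano et al.~\cite{ckmst} obtained it for maximum flow by {\em width reduction}, and our discarded steps are a form of that idea. Chin et al.~\cite{cmmp} carried it over to lasso-type objectives. Ene and Vladu~\cite{enevladu} solve $\ell_1$ regression with $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$ weighted least-squares problems. These methods change many weights, and so lose the factorization or the fast transform; Adil, Jiang and Kyng~\cite{ajk} reduce this cost for dense matrices by inverse maintenance. Karmarkar, O'Carroll and Sidford~\cite{kos} solve $\ell_2$--$\ell_1$ matrix games to accuracy $\delta$ with $\tO(\delta^{-2/3})$ matrix-vector products, by learning a low-rank model of the matrix. The case $\lambda=0$ is such a game with $\delta=\varepsilon/\sqrt m$, so their count corresponds to \eqref{eq:count} up to logarithms, but it counts products and not arithmetic. What is new here is that ADMM attains this count for every lasso with so few changes of weight that the remaining work is nearly linear per solve. Our black-box lower bound is modeled on those of Nemirovski and Yudin~\cite{ny} and Kornowski and Shamir~\cite{ks}. On graphs, combinatorial preconditioners need far fewer iterations~\cite{sherman,li}. They lie outside both of our models, and we claim no gain in running time over them or over Dijkstra's algorithm.

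Section~\ref{sec:prelim} fixes notation and treats constant penalties. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:dijkstra} relates it to Dijkstra's algorithm, and Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and the lasso formulation}
Let $Q\in\R^{n\times m}$ with $m\geq2$, let $y\in\R^n$, and let $\lambda>0$. We divide the lasso objective by $\lambda$ and write
\begin{equation}\label{eq:lasso}
F(\beta)=f(\beta)+\|\beta\|_1,\qquad f(\beta)=\frac1{2\lambda}\|y-Q\beta\|_2^2 .
\end{equation}
For $\lambda=0$ ({\em basis pursuit}), $f$ is $0$ on the set $\{\beta: Q\beta=y\}$, assumed nonempty, and $+\infty$ elsewhere. We fix a minimizer $\beta^*$ and assume that $F^*=F(\beta^*)>0$.

For a connected undirected graph $\calG$ with $m$ edges, let $D$ be the incidence matrix and $W=\operatorname{diag}(w_e)$ the matrix of positive edge lengths. The {\em shortest-path lasso} of \cite{dtg25} has
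\[
Q=DW^{-1},\qquad y=\one_{\{v_s\}}-\one_{\{v_t\}} .
\]
Here $Q\beta=y$ says that $x=W^{-1}\beta$ is a unit flow from $v_s$ to $v_t$, and $\|\beta\|_1$ is its length. For $\lambda=0$, the value $F^*$ is the distance $d$ between $v_s$ and $v_t$.

Products and quotients of vectors are entrywise. Arithmetic is exact, and $\tO(\cdot)$ hides powers of $\log m$.

\subsection{ADMM with a constant penalty}
We describe penalties $\rho_i$ through the {\em step sizes} $\tau_i=\lambda/\rho_i$, which remain meaningful at $\lambda=0$. Given $\tau\in\R_{>0}^m$, the augmented Lagrangian for the splitting $\alpha=\beta$ is
\[
\calL(\beta,\alpha,u,\tau)=f(\beta)+\|\alpha\|_1+\langle u,\beta-\alpha\rangle+\sum_i\frac{(\beta_i-\alpha_i)^2}{2\tau_i}.
\]
A step of ADMM from $(\alpha,u)$ minimizes $\calL$ over $\beta$, then over $\alpha$, and updates $u$:
\begin{gather}
\beta=P_\tau(\alpha-\tau u),\qquad
P_\tau(z):=\argmin_{b}\Big\{f(b)+\sum_i\frac{(b_i-z_i)^2}{2\tau_i}\Big\},\label{eq:beta}\\
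\alpha^+=\operatorname{soft}_\tau(\beta+\tau u),\qquad u^+=u+(\beta-\alpha^+)/\tau,\label{eq:alpha}
\end{gather}
where $\operatorname{soft}_\tau(z)_i=\operatorname{sign}(z_i)\max\{|z_i|-\tau_i,0\}$. Note that $u^+\in\partial\|\alpha^+\|_1$, so $\|u^+\|_\infty\le1$.

When all $\tau_i$ equal a number $\gamma$ we write $P_\gamma$, and we call one evaluation of it a {\em base solve}. This map is affine. Its linear part is $J=(I+\gamma\lambda^{-1}Q^TQ)^{-1}$, a multiple of the matrix inverse used in \cite{dtg25}. For $\lambda=0$, $P_\gamma$ is the orthogonal projection onto $\{Q\beta=y\}$, for every $\gamma$, and $J$ is the orthogonal projection onto $\ker Q$. In both cases $0\preceq J\preceq I$.

\begin{proposition}[\bf Constant penalty]\label{prop:constant}
For every odd $m\ge65$ there is a simple unweighted graph with $m$ edges with the following property. For $\lambda=0$ and every constant step size $\gamma$, every convex combination of the first $\lfloor\sqrt m/8\rfloor$ iterates $\beta$ of ADMM, started at $\alpha=u=0$, has length at least $3d/2$.
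\end{proposition}

The proof is given in Appendix~\ref{app:constant}.

\section{ADMM with penalty halving}\label{sec:alg}
\subsection{The algorithm}
Algorithm~\ref{alg} accepts a step only if $|\beta_i|\le\eta\tau_i$ for every $i$. Otherwise it doubles the step size, that is, it halves the penalty, of the variables that violate this test the most. Each change of a single $\tau_i$ counts as one {\em halving}.

\begin{algorithm}[htb]
\caption{\bf (ADMM with penalty halving)}\label{alg}
\begin{algorithmic}[1]
\Require base step $\gamma>0$, threshold $\eta\ge10$, number of steps $T\geq1$.
\State $\alpha=u=0$, and $\tau_i=\gamma$ for all $i$.
\While{fewer than $T$ steps have been accepted}
\State Compute $\beta$ by \eqref{eq:beta}, and set $\theta=\max_i|\beta_i|/\tau_i$.
\If{$\theta>\eta$} {\em reject:} double $\tau_i$ for every $i$ that attains the maximum.
\Else\ {\em accept:} replace $(\alpha,u)$ by $(\alpha^+,u^+)$ from \eqref{eq:alpha}.
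\EndIf
\EndWhile
\State \Return the average $\bar\beta$ of the accepted vectors $\beta$.
\end{algorithmic}
\end{algorithm}

\subsection{One factorization suffices}
\begin{proposition}[\bf Cost]\label{prop:cost}
A run with $T$ accepted steps and $k$ halvings can be carried out with $O(T+k)$ base solves and $O((T+k)(m+k^2))$ further arithmetic operations.
\end{proposition}

\begin{proof}
Let $H=\{i:\tau_i>\gamma\}$, so that $|H|\le k$, and let $\Omega=\operatorname{diag}(1-\gamma/\tau_i)$. The optimality condition for $\beta=P_\tau(z)$ is $0\in\gamma\,\partial f(\beta)+(I-\Omega)(\beta-z)$. It says that $\beta=P_\gamma(z+\zeta)=P_\gamma(z)+J\zeta$, where $\zeta=\Omega(\beta-z)$ is supported on $H$. Hence
\[
\big(\Omega_{HH}^{-1}-J_{HH}\big)\zeta_H=\big(P_\gamma(z)-z\big)_H .
\]
The matrix on the left is positive definite, since $\Omega_{HH}^{-1}\succ I$. Given its inverse, $\beta$ costs two base solves and $O(m+k^2)$ operations. A halving either changes one diagonal entry of this matrix or appends a row and a column. The new entries come from one column of $J$, which costs one base solve once $P_\gamma(0)$ is known. In both cases the inverse is updated in $O(k^2)$ operations. There are at most $T+k$ steps.
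\end{proof}

\section{Convergence analysis}\label{sec:conv}
For use in Section~\ref{sec:dijkstra}, we allow the error to be measured on a subset $S$ of the variables. Write
\[
F_S(\beta)=f(\beta)+\sum_{i\in S}|\beta_i| .
\]

\begin{assumption}[\bf Parameters]\label{ass}
The set $S$ satisfies $F_S(\beta)\ge F^*$ for all $\beta$. Numbers $N\ge\max\{|S|,1\}$ and $R\ge F^*$ are given, and
\[
L=\log_2(16N),\qquad \gamma=\eta RL/N .
\]
\end{assumption}

One may always take $S=\{1,\dots,m\}$ and $N=m$, in which case $F_S=F$. The algorithm does not need to know $S$. Assumption~\ref{ass} is in force throughout this section.

Stop the run after any step, accepted or rejected. Let $M=\sum_i(\tau_i-\gamma)$ be the total increase of the step sizes so far. Each halving adds at least $\gamma$ to $M$, so there have been at most $M/\gamma$ halvings. We bound $M$ through three sums:
\[
U=\sum_{\text{accepted}}\ \sum_i\tau_i(u_i^+-u_i)^2,\qquad
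A=\sum_{\text{halvings}}\frac{\alpha_i^2}{4\tau_i},\qquad
B=\sum_{\text{late halvings}}\frac{(\beta_i-\alpha_i)^2}{4\tau_i}.
\]
A halving is {\em late} if it follows the first accepted step. In $A$ and $B$, the index $i$ is the one being changed and $\tau_i$ is its value before the change. A halving occurs only when $\beta_i$ is large, and then $\alpha_i$ or $\beta_i-\alpha_i$ is large. We charge the first case to the usual distance function of ADMM~\cite{heyuan}. We charge the second to the augmented Lagrangian, which is a standard potential for nonconvex ADMM~\cite{hlr}.

\subsection{Accepted and rejected steps}
Let $j$ be the number of steps accepted so far. If $j\geq1$, let $\bar\beta$ be their average, and fix the vector $p$ with $p_i=\operatorname{sign}(\bar\beta_i)$ for $i\in S$ and $p_i=0$ otherwise. Define
\[
E=\sum_i\Big(\frac{\alpha_i^2}{2\tau_i}+\frac{\tau_i(u_i-p_i)^2}{2}\Big).
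\]

\begin{lemma}[\bf Error bound]\label{lem:energy}
If $j\ge1$, then with $E$ evaluated at the current state,
\begin{equation}\label{eq:energy}
j\big(F_S(\bar\beta)-F^*\big)+\frac U2+A+E\ \le\ \frac{\gamma N}2+2M+\eta R\Big(1+\frac12\log_2\Big(1+\frac M\gamma\Big)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Throughout the run,
\begin{equation}\label{eq:inv}
u\in\partial\|\alpha\|_1,\qquad |\alpha_i|\le\eta\tau_i\quad\text{for all }i.
\end{equation}
Indeed, both hold initially and survive a halving. In an accepted step, $|u_i|\le1$ gives $|\alpha_i^+|\le|\beta_i|\le\eta\tau_i$.

Consider an accepted step, and let $\Delta$ denote the change of a quantity in that step. By \eqref{eq:alpha}, $\beta-\alpha^+=\tau\Delta u$. The optimality condition for \eqref{eq:beta} therefore reads $-u^+-\Delta\alpha/\tau\in\partial f(\beta)$. Convexity gives
\[
f(\beta)-f(\beta^*)\le-\langle u^++\Delta\alpha/\tau,\ \beta-\beta^*\rangle,\qquad
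\|\alpha^+\|_1-\|\beta^*\|_1\le\langle u^+,\alpha^+-\beta^*\rangle .
\]
Add these, add $\langle p,\beta-\alpha^+\rangle$ to both sides, and use $\langle p,\alpha^+\rangle\le\|\alpha^+\|_1$. This yields
\[
f(\beta)+\langle p,\beta\rangle-F^*\le\langle p-u^+,\tau\Delta u\rangle-\langle\Delta\alpha/\tau,\alpha^+-\beta^*\rangle-\langle\Delta\alpha,\Delta u\rangle .
\]
The last inner product is nonnegative, because $\partial\|\cdot\|_1$ is monotone. Entrywise,
\[
2(p-u^+)\Delta u=(u-p)^2-(u^+-p)^2-(\Delta u)^2,\qquad -2\alpha^+\Delta\alpha\le\alpha^2-(\alpha^+)^2 .
\]
With $C=\langle\beta^*,\alpha/\tau\rangle$ we obtain
\begin{equation}\label{eq:step}
f(\beta)+\langle p,\beta\rangle-F^*+\frac12\sum_i\tau_i(\Delta u_i)^2\le-\Delta E+\Delta C .
\end{equation}

Now sum \eqref{eq:step} over the accepted steps. By convexity and the choice of $p$, the left sides add up to at least $j(F_S(\bar\beta)-F^*)+U/2$.

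Initially $E\le\gamma N/2$. A halving at $i$ changes $E$ by at most $-\alpha_i^2/(4\tau_i)+2\tau_i$, and it adds $\tau_i$ to $M$. So the terms $-\Delta E$ add up to at most $\gamma N/2-E-A+2M$.

Initially $C=0$, and \eqref{eq:inv} gives $|C|\le\eta\|\beta^*\|_1\le\eta R$ at all times. A halving at $i$ changes $C$ by at most $\eta|\beta_i^*|/2$ in absolute value. Each index has had at most $\log_2(1+M/\gamma)$ halvings. So the terms $\Delta C$ add up to at most the last term of \eqref{eq:energy}.
\end{proof}

The usual analysis has the term $\|\beta^*\|_2^2/(2\gamma)$ on the right of \eqref{eq:energy}. The acceptance test replaces it by a multiple of $\|\beta^*\|_1$. Step sizes that grow with the iterates are used in a similar way in parameter-free optimization~\cite{dog}.

\begin{lemma}[\bf Early halvings]\label{lem:early}
Up to the first accepted step, $M\le8R/\eta$. In that step, just after $\beta$ is computed, $\calL\le\eta R$.
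\end{lemma}

\begin{proof}
In this phase $\alpha=u=0$. Let $V_l\ge0$ be the value of $\calL$ just after the $l$th computation of $\beta$, and let $\theta_l$ be the corresponding ratio. Since $-\beta/\tau\in\partial f(\beta)$,
\[
V_l=f(\beta)+\tfrac12\langle\beta/\tau,\beta\rangle\le f(\beta^*)+\langle\beta/\tau,\beta^*\rangle\le\max\{1,\theta_l\}\,R .
\]
This proves the second claim.

Suppose that step $l$ is rejected and adds $M_l$ to $M$. Every changed index has $|\beta_i|=\theta_l\tau_i$, so $V_{l+1}\le V_l-\theta_l^2M_l/4$. Also $\theta_l\ge\max\{\eta,V_l/R\}$. Hence
\[
\sum_lM_l\le\sum_l\frac{4(V_l-V_{l+1})}{\max\{\eta,V_l/R\}^2}\le\int_0^\infty\frac{4\,dV}{\max\{\eta,V/R\}^2}=\frac{8R}\eta .\qedhere
\]
\end{proof}

\begin{lemma}[\bf Late halvings]\label{lem:late}
If $j\ge1$, then $B\le\eta R+U+2E+\gamma N+M$.
\end{lemma}

\begin{proof}
Follow $\calL$ from the moment named in Lemma~\ref{lem:early}, when it is at most $\eta R$. The updates of $\beta$ and $\alpha$ do not increase it. An update of $u$ increases it by $\langle\Delta u,\beta-\alpha^+\rangle=\sum_i\tau_i(\Delta u_i)^2$. A halving decreases it by $(\beta_i-\alpha_i)^2/(4\tau_i)$. So its current value is at most $\eta R+U-B$. On the other hand $f\ge0$, and completing the square gives
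\[
\calL\ge-\frac12\sum_i\tau_iu_i^2\ge-\sum_i\tau_i\big((u_i-p_i)^2+p_i^2\big)\ge-2E-(\gamma N+M).\qedhere
\]
\end{proof}

\subsection{Main result}
\begin{theorem}[\bf Few halvings]\label{thm:main}
Under Assumption~\ref{ass}, for every $\eta\ge10$ and $T\ge1$, Algorithm~\ref{alg} makes at most $50N/\eta^2$ halvings and returns $\bar\beta$ with
\[
F_S(\bar\beta)\le F^*+\frac{2\eta RL}{T}.
\]
\end{theorem}

\begin{proof}
We show that $X:=M/\gamma\le50N/\eta^2$ after every step. This also proves that the algorithm terminates. If no step has been accepted, Lemma~\ref{lem:early} gives $X\le8N/(\eta^2L)$.

Otherwise, consider a late halving. It has $|\beta_i|>\eta\tau_i$, and so
\[
\frac{\alpha_i^2}{4\tau_i}+\frac{(\beta_i-\alpha_i)^2}{4\tau_i}\ge\frac{\beta_i^2}{8\tau_i}\ge\frac{\eta^2\tau_i}8 .
\]
By Lemma~\ref{lem:early}, the late halvings contribute at least $M-8R/\eta$ to $M$. Summing and using Lemma~\ref{lem:late},
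\[
\frac{\eta^2M}8\le\eta R+A+B\le2\eta R+\gamma N+M+(U+A+2E).
\]
Since $F_S(\bar\beta)\ge F^*$, the sum in parentheses is at most twice the right side of \eqref{eq:energy}. Dividing by $\gamma$ and using $\eta R/\gamma=N/L$, we get
\[
\Big(\frac{\eta^2}8-5\Big)X\le2N+\frac NL\big(4+\log_2(1+X)\big).
\]
Now $4+\log_2(1+X)\le L+\log_2(1+X/N)\le L+3X/(2N)$, and $L\ge4$. So the right side is at most $3N+3X/8$. Therefore $X\le24N/(\eta^2-43)\le50N/\eta^2$.

In particular $X\le N/2$, and so $1+\frac12\log_2(1+X)\le L/2$. The right side of \eqref{eq:energy} is then at most $\gamma N/2+\gamma N+\eta RL/2=2\eta RL$. Taking $j=T$ completes the proof.
\end{proof}

\begin{corollary}[\bf Complexity of the lasso]\label{cor:complexity}
Let $Q$, $y$ and $\lambda\ge0$ be arbitrary, let $0<\varepsilon\le1$, and let $R\in[F^*,2F^*]$ be given.
\begin{enumerate}
\item[i)] A vector $\bar\beta$ with $F(\bar\beta)\le(1+\varepsilon)F^*$ can be found deterministically with \eqref{eq:count} base solves, all with the same $\gamma$.
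\item[ii)] If a base solve costs $\tO(m)$ operations, such a vector can be found in $\tO(m^{4/3}\varepsilon^{-2/3}+m^{5/4}\varepsilon^{-1})$ operations.
\item[iii)] For $\lambda=0$, the number $R$ need not be given. Finding it adds $O(m^{1/3}\log^{5/3}m)$ base solves in i), and does not change the bound in ii).
\end{enumerate}
\end{corollary}

\begin{proof}
Take $S=\{1,\dots,m\}$, $N=m$ and $T=\lceil4\eta L/\varepsilon\rceil$, and apply Theorem~\ref{thm:main} and Proposition~\ref{prop:cost}. For i), let $\eta=\max\{10,(\varepsilon m/L)^{1/3}\}$. Both $T$ and $k\le50m/\eta^2$ are then bounded by \eqref{eq:count}. For ii), raise this $\eta$ to $m^{1/4}$ if it is smaller. Then $k^2=O(m)$ and $T+k=\tO(m^{1/3}\varepsilon^{-2/3}+m^{1/4}\varepsilon^{-1})$.

For iii), start from $R=\|P_\gamma(0)\|_1$. Since $P_\gamma(0)$ is the feasible point of least Euclidean norm, $F^*\le R\le\sqrt m\,F^*$. A run with $T=\lceil8\eta L\rceil$ gives $F^*\le F(\bar\beta)\le F^*+R/4$, and we take $F(\bar\beta)$ as the next $R$. After $O(\log m)$ runs, with $\eta$ chosen as for $\varepsilon=1$, we have $R\le2F^*$. The base solve is the same in all runs.
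\end{proof}

Part ii) applies when $Q$ is a circulant matrix, as in deconvolution. It also applies when $Q$ consists of any set of rows of an orthogonal matrix with a fast transform, such as the cosine or Hadamard matrix, as in compressed sensing. In both cases the transform diagonalizes $J$.

\section{Relationship between ADMM and Dijkstra}\label{sec:dijkstra}
We now take the shortest-path lasso with $\lambda=0$. Let $0<\varepsilon\leq1$, and let $r_s,r_t\ge0$ be any radii with $r_s+r_t\ge(1+\varepsilon)d$. Let $S$ consist of the edges that have an endpoint at distance less than $r_s$ from $v_s$, or less than $r_t$ from $v_t$. These are the edges that bi-directional Dijkstra scans when it is run to these radii.

A unit flow $x$ defines a random walk. Orient each edge in the direction of its flow, start at $v_s$, leave each vertex by an outgoing edge chosen with probability proportional to $|x_e|$, and stop at $v_t$. Let $Z$ be the length of this walk.

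\begin{lemma}[\bf Rounding]\label{lem:round}
If $Q\beta=y$, the walk defined by $W^{-1}\beta$ reaches $v_t$ almost surely, and
\[
d\le\mathbb E\min\{Z,(1+\varepsilon)d\}\le F_S(\beta).
\]
\end{lemma}

\begin{proof}
Let $o(v)$ be the outflow at $v$. For $v\ne v_t$ it equals the inflow, plus one if $v=v_s$. So the walk is never stuck. By induction on $l$, the expected number of visits to $v\neq v_t$ in the first $l$ steps is at most $o(v)$. Hence the walk ends almost surely, and it traverses each edge $e$ at most $|x_e|$ times in expectation. Its expected length inside $S$ is thus at most $F_S(\beta)$.

If the walk stays in $S$, its length inside $S$ is $Z$. Otherwise, the part before the first edge outside $S$ has length at least $r_s$, and the part after the last such edge has length at least $r_t$. Finally, $Z\ge d$.
\end{proof}

\begin{theorem}[\bf Cube root of the search space]\label{thm:dijkstra}
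Let $R\in[d,2d]$ and $N\ge\max\{|S|,2\}$ be given, for some choice of radii as above. With
\[
O\Big(N^{1/3}\big(\varepsilon^{-1}\log N\big)^{2/3}+\varepsilon^{-1}\log N\Big)
\]
base solves, Algorithm~\ref{alg} returns a flow whose random walk has length less than $(1+\varepsilon)d$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:round}, the set $S$ satisfies Assumption~\ref{ass}. Take $\eta=\max\{10,(\varepsilon N/L)^{1/3}\}$ and $T=\lceil8\eta L/\varepsilon\rceil$. Theorem~\ref{thm:main} and Proposition~\ref{prop:cost} give the stated count, and $F_S(\bar\beta)\le d+\varepsilon d/2$. Now apply Markov's inequality to the nonnegative variable $\min\{Z,(1+\varepsilon)d\}-d$.
\end{proof}

Erasing the loops of the walk gives a path. A base solve is one linear system in the Laplacian $DW^{-2}D^T$, so the same factorization serves all pairs of vertices.

\section{Lower bounds and warm starts}\label{sec:lower}
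\subsection{Edgewise methods on networks}
In an {\em edgewise method}, each edge keeps a record, which initially holds its length and a {\em starting label}. In each round, every edge $e$ computes numbers $z_e$ and $\tau_e>0$ from its record. The vector $P_\tau(z)$ is then evaluated, and each edge appends its own entry to its record. At the end, each edge computes its entry of the output from its record.

The only restriction is that all edges use the same rule. The rule may change from round to round, and may depend on the whole instance and on all earlier results. Each round has a common step size, which is arbitrary. An edge is {\em altered} if its $\tau_e$ differs from the common step size in some round.

This class contains ADMM with any adaptive schedule of scalar penalties, over-relaxation, momentum, restarts and averaging. None of these alters an edge. It also contains Algorithm~\ref{alg}, whose numbers of rounds and of altered edges are both bounded by \eqref{eq:count}.

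For integers $h\ge1$ and $\ell\ge3$, let $\calG_{h,\ell}$ have the vertices $v_s$, $v_t$ and $a_i,b_i$ for $0\le i\le h$. Its edges, oriented as written, are as follows.
\begin{itemize}
\item There is an edge $v_sa_0$ of length $1$.
\item Layer $i$, for $1\le i\le h$, has {\em straight} edges $a_{i-1}a_i$ and $b_{i-1}b_i$ of length $1$. It also has two {\em bundles} $a_{i-1}b_i$ and $b_{i-1}a_i$, each of $\ell^2$ parallel edges of length $\ell$.
\item Layer $h+1$ has edges $a_hv_t$ and $b_hv_t$ of length $1$.
\end{itemize}
Thus $m=2h(\ell^2+1)+3$. The unique shortest path runs through the vertices $a_i$, and $d=h+2$. Exchanging $a$ and $b$ pairs the edges of each layer into {\em twins}. The next lemma, proved in Appendix~\ref{app:sym}, is a symmetry argument of the kind used for anonymous networks~\cite{angluin}. Although a solve is a global operation, it cannot carry an asymmetry past an unaltered layer.

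\begin{lemma}[\bf Finite speed]\label{lem:sym}
Let $\lambda\ge0$. Suppose that twins have equal starting labels, and that an edgewise method on $\calG_{h,\ell}$ uses $T$ rounds and alters $k$ edges, where $T+k\le h$. Then its output takes equal values on $a_hv_t$ and $b_hv_t$.
\end{lemma}

\begin{theorem}[\bf Lower bound on networks]\label{thm:network}
Let $0<\varepsilon\le1$, let $h\ge1/\varepsilon$ be an integer, and put $\ell=\lfloor2\varepsilon(h+2)\rfloor+3$. Let $0\le\lambda\le(10h)^{-3}$. If an edgewise method on the multigraph $\calG_{h,\ell}$ starts with equal labels on twins and outputs $\beta$ with $F(\beta)\le(1+\varepsilon)F^*$, then
\[
\text{rounds}+\text{altered edges}\ >\ h=\Theta\big(m^{1/3}\varepsilon^{-2/3}\big).
\]
For $\lambda=0$ the same holds on a simple unweighted graph with the same number of edges.
\end{theorem}

\begin{proof}
Since $2\varepsilon h\le\ell\le9\varepsilon h$, we have $m=\Theta(\varepsilon^2h^3)$. By Lemma~\ref{lem:sym}, it suffices to show that $F(\beta)>(1+\varepsilon)F^*$ whenever $\beta$ takes equal values on the two edges into $v_t$. Define
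\[
\psi(v_s)=0,\qquad\psi(a_i)=i+1,\qquad\psi(b_i)=i+\ell,\qquad\psi(v_t)=d+\frac{\ell-1}2 .
\]
The increments of $\psi$ along the two edges into $v_t$ add up to $2$. Along every other edge, $\psi$ changes by at most the length of the edge. Hence $|\psi^TQ\beta|\le\|\beta\|_1$, and
\[
\psi(v_t)=-\psi^Ty\le\|\beta\|_1+\|\psi\|_2\|y-Q\beta\|_2\le F(\beta)+\frac\lambda2\|\psi\|_2^2 .
\]
There are at most $6h$ vertices and $0\le\psi\le11h$, so $\lambda\|\psi\|_2^2\le1$. Therefore
\[
F(\beta)\ge d+\frac{\ell-2}2>(1+\varepsilon)d\ge(1+\varepsilon)F^* .
\]
For $\lambda=0$, replace each bundle by $\ell$ internally disjoint paths of $\ell$ unit edges, and extend $\psi$ linearly along them. Appendix~\ref{app:sym} shows that Lemma~\ref{lem:sym} still holds.
\end{proof}

\begin{remark}[\bf Topological changes]
Add a unit edge $v_sb_0$ to $\calG_{h,\ell}$. The resulting graph is symmetric in $a$ and $b$, and has two shortest paths. On it, ADMM started at zero gives equal values to twins at every iteration, and so does its limit, which is an exact primal--dual optimum. Now delete $v_sb_0$ and use that optimum as the starting label. Theorem~\ref{thm:network} applies. Thus, up to logarithms, recovering from one deletion can cost as much as the guarantee \eqref{eq:count} for a cold start.
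\end{remark}

\subsection{Arbitrary algorithms with a black-box solver}
For general designs the restriction to edgewise rules can be dropped. The proof is in Appendix~\ref{app:oracle}.

\begin{theorem}[\bf Black-box lower bound]\label{thm:oracle}
There is a constant $c>0$ with the following property. Let $\lambda=0$ and $1/m\le\varepsilon\le1$. Suppose that a deterministic algorithm accesses $(Q,y)$ only through $T$ base solves, and outputs $\beta$ with $F(\beta)\le(1+\varepsilon)F^*$ on every instance with $m$ variables and $F^*=1$. Then
\[
T+2\ \ge\ c\,\Big(\frac{m}{\varepsilon^2\log m}\Big)^{1/3}.
\]
\end{theorem}

\section{Concluding remarks}
Halving a few penalties reduces the number of solves in ADMM from the square root to the cube root of the number of variables, without a second factorization. For basis pursuit, Corollary~\ref{cor:complexity} and Theorem~\ref{thm:oracle} determine the deterministic number of solves up to logarithms, in both $m$ and $\varepsilon\geq1/m$. Among edgewise methods, shortest paths are already a worst case. The analysis assumes exact solves, and its extension to the inexact variant in \cite{dtg25} is left open. So is a black-box lower bound for randomized algorithms.

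\appendix
\section*{Appendix}
\section{Proof of Proposition~\ref{prop:constant}}\label{app:constant}
Join $v_s$ to $v_t$ by one edge, with index $0$, and by $(m-1)/2$ disjoint paths of two edges. Then $d=1$. Put $\kappa=(m+3)/4$. The flow $q=P_\gamma(0)$ equals $1/\kappa$ on edge $0$ and $1/(2\kappa)$ on the other edges, so $\|q\|_1\le2$. The unit vector $e_0$ is feasible, so $Je_0=e_0-q$. Since $J$ is symmetric, $|(Ju)_0|\le3$ whenever $\|u\|_\infty\le1$.

Number the iterates by superscripts. Then $\beta^{j+1}=q+J(\alpha^j-\gamma u^j)$ and $\alpha^{j+1}=\beta^{j+1}+\gamma(u^j-u^{j+1})$. Since $Jq=0$ and $J^2=J$, it follows that $J\alpha^{j+1}=J\alpha^j-\gamma Ju^{j+1}$. Hence
\[
\beta^{j+1}=q-\gamma J\big(u^1+\dots+u^j+u^j\big),\qquad\text{and so}\qquad\beta_0^{j}\le\frac1\kappa+3\gamma j .
\]
Let $j\le\sqrt m/8\le\sqrt\kappa/4$. If $\gamma\le1/(4\sqrt\kappa)$, then $\beta_0^j\le1/\kappa+3/16\le1/2$. Otherwise $j\le\gamma\kappa$, and induction gives $\alpha^l=0$, $u^l=lq/\gamma$ and $\beta^l=q$ for $1\le l\le j$. So in both cases every convex combination $\beta$ is a unit flow with $\beta_0\le1/2$. Its length is at least $|\beta_0|+2(1-\beta_0)\ge3/2$.\qed

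\section{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
Call a layer {\em symmetric} if its twins have equal records. Initially all layers are symmetric. Suppose that layers $i,\dots,h+1$ are symmetric before a round, and that layer $i\le h$ contains no altered edge. We claim that layers $i+1,\dots,h+1$ are symmetric after the round. At least $h-k\geq T$ of the first $h$ layers contain no altered edge. Applying the claim to them in increasing order shows that layer $h+1$ is still symmetric at the end, which proves the lemma.

The optimality conditions for $\beta=P_\tau(z)$ provide a vector $\phi$ on the vertices with
\[
\beta=z+\tau\,Q^T\phi,\qquad\lambda\phi=y-Q\beta .
\]
For $\lambda=0$, $\phi$ is a Lagrange multiplier. Thus $(\lambda I+Q\operatorname{diag}(\tau)Q^T)\phi=y-Qz$, where $Q\operatorname{diag}(\tau)Q^T$ is the Laplacian with conductances $\tau_e/w_e^2$.

For $i\le r\le h$, let $c_r$ be the conductance of a straight edge of layer $r$, and let $c_r'$ be the total conductance of a bundle. Let $c_{h+1}$ be the conductance of an edge into $v_t$. These are well defined by symmetry. For the same reason, $y-Qz$ takes equal values at $a_r$ and $b_r$. Put $\delta_r=\phi(a_r)-\phi(b_r)$ and subtract the equations at these two vertices:
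\begin{align*}
(\lambda+c_r+c_r'+c_{r+1}+c_{r+1}')\,\delta_r&=(c_r-c_r')\,\delta_{r-1}+(c_{r+1}-c_{r+1}')\,\delta_{r+1},\qquad i\le r<h,\\
(\lambda+c_h+c_h'+c_{h+1})\,\delta_h&=(c_h-c_h')\,\delta_{h-1}.
\end{align*}
If $\gamma$ is the common step size of the round, then $c_i=\gamma$ and $c_i'=\ell^2\cdot\gamma/\ell^2=\gamma$. So $\delta_{i-1}$ drops out. What remains is a homogeneous, strictly diagonally dominant system in $\delta_i,\dots,\delta_h$, and these therefore vanish. Hence $\beta$ takes equal values on twins in layers $i+1,\dots,h+1$, as claimed.

Finally, let $\lambda=0$ and let the bundles consist of $\ell$ paths of $\ell$ unit edges. If $\phi$ drops by $\sigma$ along such a path, all its edges carry the flow
\[
\Big(\sum_e1/\tau_e\Big)^{-1}\Big(\sigma+\sum_ez_e/\tau_e\Big),
\]
where the sums run over the path. So the path acts as one edge whose conductance and offset are determined by the records along it. An unaltered bundle again has total conductance $\ell\cdot\gamma/\ell=\gamma$, and the same argument applies.\qed

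\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
We use Kashin's theorem~\cite{kashin}: there is a constant $c_0>0$ such that every $\R^{m'}$ has a subspace of dimension at least $\lfloor m'/2\rfloor$ on which $\|r\|_1\ge c_0\sqrt{m'}\,\|r\|_2$.

Put $K=T+2$ and $h=2K$. If $K>m/8$, the claim holds because $\varepsilon\ge1/m$. Otherwise write $\R^m=\R^h\oplus\R^{m-h}$. Let $\one$ be the all-ones vector of the first summand. Let $\mathcal K$ be a Kashin subspace of the second summand, so that $\dim\mathcal K\ge3K$.

{\em The instance.} We will choose orthonormal vectors $a_1,\dots,a_K\in\R^h$, orthogonal to $\one$, and orthonormal vectors $b_1,\dots,b_K\in\mathcal K$. Set
\[
g_0=a_1-b_1,\qquad g_l=a_l+b_l+a_{l+1}-b_{l+1}\quad(1\le l<K),\qquad g_K=a_K+b_K .
\]
These vectors are pairwise orthogonal. With $\theta=\sqrt{2\ln(2h)}$ and $\delta=1/(2h\theta)$, the feasible set $\{Q\beta=y\}$ is
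\[
\calA=\Big\{\frac{\one}h+\delta\sum_{l=0}^K\xi_lg_l\ :\ \xi_0=1,\ \ \xi_1,\dots,\xi_K\in\R\Big\}.
\]
The projection of $z$ onto $\calA$ is $\one/h+\delta g_0+\sum_{l\ge1}\langle z,g_l\rangle g_l/\|g_l\|_2^2$.

{\em Answering the queries.} Let $z^1,\dots,z^T$ be the queries and $z^{T+1}$ the output. Choose $a_1,b_1$ at the start. After seeing $z^j$, choose $a_{j+1},b_{j+1}$ orthogonal to $z^1,\dots,z^j$, in addition to the conditions above. Each vector has to satisfy at most $2K-1$ linear constraints, so this is possible. Then $z^j\perp g_l$ for all $l>j$. So the projection of $z^j$, for $j\le T$, involves only vectors that have already been chosen, and all answers are consistent with the final instance.

{\em The optimal value.} The sign of each $a_l$ is still free when it is chosen. For $0\leq j\leq K$, consider
\[
\Psi_j=\sum_{i=1}^h\cosh\Big(\theta\sum_{l\le j}a_l(i)\Big)\exp\Big(-\frac{\theta^2}2\sum_{l\le j}a_l(i)^2\Big).
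\]
Since $\cosh x\le e^{x^2/2}$, the mean of $\Psi_j$ over the two signs of $a_j$ is at most $\Psi_{j-1}$. Choose each sign so that $\Psi_j\le\Psi_{j-1}$. Then $\Psi_K\le h$. Orthonormality gives $\sum_la_l(i)^2\le1$, and hence
\[
\Big\|\sum_la_l\Big\|_\infty\le\frac{\ln(2h)}\theta+\frac\theta2=\theta .
\]
The point of $\calA$ with all $\xi_l=1$ is $\one/h+2\delta\sum_la_l$. It is nonnegative, so its $\ell_1$ norm is $1$. The first $h$ entries of every point of $\calA$ add up to $1$. Thus $F^*=1$.

{\em The output.} The output $\beta$ lies in $\calA$ and is orthogonal to $g_K$, so it has $\xi_K=0$. Its component in $\R^{m-h}$ is $\delta\sum_{l=1}^K(\xi_l-\xi_{l-1})b_l$. This vector lies in $\mathcal K$, and its Euclidean norm is at least $\delta/\sqrt K$ because the differences add up to $-1$. Therefore
\[
\varepsilon\ge\|\beta\|_1-1\ge\frac{c_0\,\delta\sqrt{m-h}}{\sqrt K}\ge\frac{c_0\sqrt m}{8K^{3/2}\sqrt{\ln m}} .
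\]
Solving for $K$ proves the theorem.\qed

\end{document}
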